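\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{observation}{Observation}
\newcommand{\OB}[1]{\textup{OBDD}$[\wedge_{#1}]$}
\newcommand{\RB}[1]{\textup{ROBDD}$[\wedge_{\widehat{#1}}]$}
\newcommand{\Vars}{\mathit{Vars}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}

\title{Tight Succinctness Gaps for Ordered Binary Decision Diagrams\\ with Conjunctive Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai, Liu and Yin proved that, over a fixed variable order, the languages \RB{i} form a strict succinctness hierarchy. This paper shows that the hierarchy stays strict when the lower level may choose its own order, and determines the size of every gap. Fix $i<j$, and consider formulas over $n$ variables whose \RB{j} has polynomial size. Under the best variable order, the worst-case size of the equivalent \RB{i} is: a) $2^{(0.4608\ldots+o(1))n}$ if $j=1$; b) $2^{\,n-(1+o(1))\,n\sqrt{j/((j-1)\log\log n)}}$ if $2\le j<\infty$; and c) $2^{\,n-\Theta(n\log\log n/\log n)}$ if $j=\infty$. We determine the worst case under an unchanged order to the same precision. For finite $j$, the hard diagrams can be constructed in polynomial time.
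\end{abstract}

\section{Introduction}

Knowledge compilation translates a propositional knowledge base into a language in which reasoning is easy. The price is the size of the translation, so target languages are compared by their succinctness \citep{DM02}. The Ordered Binary Decision Diagram (OBDD) of \citet{Bry86} is a standard target, with a canonical reduced form (ROBDD). \citet{LLY14} added decomposable conjunctions in which all children but one have at most $i$ variables. This gives a language \OB{i} and a canonical subset \RB{i} for each $0\le i\le\infty$. Their main succinctness theorem says that level $j$ is strictly more succinct than level $i$ whenever $i<j$.

That theorem compares diagrams over the same variable order. Its witness is a conjunction of disjoint parity constraints with $i+2$ variables each. With $n$ variables in total, it needs at least $2^{n/(i+2)}$ vertices at level $i$ when the constraints are interleaved. When they are not interleaved, it has an ROBDD of linear size. The witness thus leaves open whether a step up the hierarchy gains anything that reordering cannot. \citet{CR25} later gave an exponential separation that holds under every order, stated for the two ends of the hierarchy, levels $\infty$ and $0$.

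We separate every pair of levels under every order, and we prove matching upper bounds. Table~\ref{tab:main} summarizes the results. For each fixed $i\ge1$, passing from level $i+1$ to level $i$ can raise the size from polynomial to $2^{n-o(n)}$, whatever order is chosen. The first step of the hierarchy is different. Every level-$1$ diagram of polynomial size has an equivalent ROBDD of size $O(2^{0.461n})$ under some order, and $0.461$ cannot be replaced by $0.460$.

\begin{table}[ht]
\centering
\caption{Binary logarithm of the worst-case \RB{i} size of an $n$-variable formula with an \RB{j} of polynomial size, for fixed $i<j$.}\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}\hline
 & same order & best order\\\hline
$j=1$ & $(0.6131\ldots+o(1))\,n$ & $(0.4608\ldots+o(1))\,n$\\\hline
$2\le j<\infty$ & $n-(1+o(1))\,n\,\frac{j}{(j-1)\log\log n}$ & $n-(1+o(1))\,n\sqrt{\frac{j}{(j-1)\log\log n}}$\\\hline
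$j=\infty$ & $n-\Theta\big(\frac{n\log\log n}{\log n}\big)$ & $n-\Theta\big(\frac{n\log\log n}{\log n}\big)$\\\hline
\end{tabular}
\end{table}

For finite $j$, the best-order upper bound comes from a simple reordering: move a random set of variables, of a suitable density, to the end. The lower bound shows that no other reordering does asymptotically better in the worst case.

\section{Basic Concepts}

Logarithms are binary. Let $X=\{x_1,\ldots,x_n\}$, with the \emph{natural order} $x_1<\cdots<x_n$, and let $X_{>a}=\{x_{a+1},\ldots,x_n\}$. We always assume that $n$ is sufficiently large. A \emph{suffix} of an order is the set of its last $m$ variables, for some $0\le m\le n$. Equivalent formulas are identified, and $\varphi|_\omega$ is the conditioning of $\varphi$ on the assignment $\omega$.

A $\wedge$-decomposition writes a formula as a conjunction of formulas over pairwise disjoint sets of variables. Every non-constant formula has a unique finest $\wedge$-decomposition \citep[Proposition~1]{LLY14}.

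\begin{definition}[factors and heavy part]
Let $\varphi$ be satisfiable, and regard it as a formula over the variables on which it depends. Its \emph{factors} are the members of its finest $\wedge$-decomposition; $\true$ has no factors. Its \emph{heavy part} $H_i(\varphi)$ is the conjunction of the factors with more than $i$ variables.
\end{definition}

If $\varphi$ and $\psi$ are satisfiable and share no variable, then the factors of $\varphi\wedge\psi$ are those of $\varphi$ together with those of $\psi$. Hence
\begin{equation}\label{eq:heavy}
H_i(\varphi\wedge\psi)=H_i(\varphi)\wedge H_i(\psi).
\end{equation}

We use the standard Chernoff--Hoeffding bounds, which also hold for sampling without replacement \citep{Hoe63}, and one result from additive number theory.

\begin{proposition}[\citealp{EH64}]\label{prop:EH}
Let $p$ be a prime and let $I$ be a set of at least $8\sqrt p$ distinct non-zero residues modulo $p$. Then every residue modulo $p$ is the sum of a subset of $I$.
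\end{proposition}

\section{OBDD$[\wedge]$ and Its Main Paths}

This section recalls the languages and gives the tool behind all our lower bounds.

\begin{definition}[\OB{i}; \citealp{LLY14}]
An \OB{i} over an order $\prec$ is a rooted directed acyclic graph with three kinds of vertices. A \emph{leaf} represents $\true$ or $\false$. A \emph{decision vertex} has a label $x$ and children $v_0,v_1$, and represents $(\neg x\wedge v_0)\vee(x\wedge v_1)$. A \emph{$\wedge$-vertex} represents the conjunction of its children. Write $\Vars(v)$ for the set of labels at or below $v$. We require that:
\begin{itemize}
\item the label of a decision vertex precedes all labels below it;
\item the children of a $\wedge$-vertex have pairwise disjoint variable sets, and at most one of these sets has more than $i$ elements.
\end{itemize}
The diagram $\G$ represents the formula of its root, and its size $|\G|$ is its number of edges.
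\end{definition}

Constant children of $\wedge$-vertices, and $\wedge$-vertices with one child, can be eliminated without increasing the size. Let $s_i(\varphi,\prec)$ be the least size of an \OB{i} for $\varphi$ over $\prec$, and let $s_i^*(\varphi)=\min_\prec s_i(\varphi,\prec)$.

The canonical diagram \RB{i} is the reduced \OB{i} that takes the finest permitted decomposition at every vertex. The algorithm \textsc{Decompose} \citep[Algorithm~1]{LLY14} turns any \OB{i} into the equivalent \RB{i} over the same order in polynomial time. It creates $O(1)$ vertices per input vertex, and each output vertex has at most $n$ children. So the canonical size of a non-constant $\varphi$ lies between $s_i(\varphi,\prec)$ and $O(n)\cdot s_i(\varphi,\prec)$. Our error terms absorb this factor, so all results on $s_i$ and $s_i^*$ also hold for the canonical languages.

\begin{definition}[main path]
Let $\G$ be an \OB{i} and let $\alpha$ assign a prefix of its order. The \emph{main path} of $\alpha$ starts at the root. It follows $\alpha$ at decision vertices, and at each $\wedge$-vertex it moves to a fixed child with the most variables. It stops at a leaf or at a decision vertex whose label is not assigned by $\alpha$. The children that it passes over at $\wedge$-vertices are its \emph{side vertices}.
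\end{definition}

Suppose that $\G$ represents $\varphi$ and that the main path of $\alpha$ ends at $v$. Then $\alpha$ assigns no variable of $v$, and each side vertex has at most $i$ variables. The variable sets of $v$ and of the side vertices are pairwise disjoint. For every $\omega$ extending $\alpha$,
\begin{equation}\label{eq:path}
\varphi|_\omega=v|_\omega\wedge\bigwedge_{w\text{ a side vertex}}w|_\omega .
\end{equation}

\begin{proposition}\label{prop:tool}
Let $\G$ be an \OB{i} for $\varphi$, let $Y$ be a suffix of its order, and let $Y'\subseteq Y$. Let $\Omega$ be a set of assignments to $X\setminus Y'$ that have at most $K$ distinct restrictions to $Y\setminus Y'$. Then the satisfiable formulas $\varphi|_\omega$ with $\omega\in\Omega$ have at most $(|\G|+1)K$ distinct heavy parts $H_i(\varphi|_\omega)$.
\end{proposition}

\begin{proof}
Let $v$ be the end of the main path of the restriction of $\omega$ to $X\setminus Y$. By (\ref{eq:heavy}) and (\ref{eq:path}), $H_i(\varphi|_\omega)=H_i(v|_\omega)$. Since $\Vars(v)\subseteq Y$, this is determined by $v$ and the restriction of $\omega$ to $Y\setminus Y'$. There are at most $|\G|+1$ vertices.
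\end{proof}

We also use the standard device of merging several formulas by selector variables \citep{Weg00}.

\begin{observation}\label{obs:select}
Let $n=N-\lceil3\log N\rceil$, and take at most $n^3$ formulas over $X$, each with an \OB{j} of polynomial size over $<$. Put $N-n$ new variables first in the order, and let a decision tree on them select one of these diagrams, each at one or more leaves. The resulting formula $\Phi_N$ has an \OB{j} of polynomial size.

Conditioning an \OB{i} only bypasses decision vertices and shrinks variable sets. So any \OB{i} for $\Phi_N$ gives, for each of the original formulas, an \OB{i} that is no larger and respects the induced order on $X$.
\end{observation}

\section{Space-Efficiency Analysis}

For finite $j\ge1$, define
\[
\lambda=\begin{cases}\log3,& j=1,\\ (1-1/j)\log\log n,& j\ge2,\end{cases}
\qquad \sigma=\frac1{1+\lambda},
\qquad \rho=\frac{2}{1+\sqrt{1+4\lambda}} .
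\]
Thus $\rho$ is the positive root of $\lambda\rho^2=1-\rho$. Informally, $\lambda$ is the number of bits per variable that the side vertices of a small \OB{j} can store. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $0\le i<j\le\infty$.
\begin{enumerate}
\item[(a)] Let $j$ be finite, and let each $\varphi_n$ be an $n$-variable formula with $s_j(\varphi_n,<)\le n^{O(1)}$. Then
\[
s_i(\varphi_n,<)\le2^{\,n-(1-o(1))\sigma n}\quad\text{and}\quad s_i^*(\varphi_n)\le2^{\,n-(1-o(1))\rho n}.
\]
\item[(b)] Let $j$ be finite. There are $n$-variable formulas $\Phi_n$, with an \OB{j} over $<$ constructible in time $n^{O(1)}$, such that
\[
s_i(\Phi_n,<)\ge2^{\,n-(1+o(1))\sigma n}\quad\text{and}\quad s_i^*(\Phi_n)\ge2^{\,n-(1+o(1))\rho n}.
\]
\item[(c)] Let $j=\infty$. If $n$-variable formulas $\varphi_n$ satisfy $s_\infty(\varphi_n,<)\le n^{c}$, then
\[
s_i(\varphi_n,<)\le2^{\,n-\Omega(n\log\log n/\log n)},
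\]
where the hidden constant depends on the constant $c$. Conversely, there are $n$-variable formulas $\Phi_n$ with $s_\infty(\Phi_n,<)\le n^{O(1)}$ and $s_i^*(\Phi_n)\ge2^{\,n-O(n\log\log n/\log n)}$.
\end{enumerate}
\end{theorem}

For $j=1$ we have $1-\sigma=0.6131\ldots$ and $1-\rho=0.4608\ldots$. For $j\ge2$ we have $\sigma\sim1/\lambda$ and $\rho\sim1/\sqrt\lambda$. This gives Table~\ref{tab:main}.

We first prove the upper bounds. Second, we construct and analyze the hard formulas for finite $j$. Last, we prove the lower bound for $j=\infty$.

\subsection{Upper Bounds}

Let $\G$ be an \OB{j} for $\varphi$ over $<$, with $S\le n^{O(1)}$ vertices. In this subsection, hidden constants may depend on $j$ and on the degree of this polynomial. We may assume that every $\wedge$-vertex has two children: splitting off the smaller children one at a time preserves the language and at most doubles the size.

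An ROBDD is an \OB{i} for every $i$, so it suffices to bound ROBDD sizes. Call $\varphi|_\omega$ a \emph{subfunction on $Y$} if $\omega$ assigns $X\setminus Y$. The ROBDD vertices labelled $x$ represent distinct subfunctions on the suffix that starts at $x$. So the ROBDD size is at most $2n$ times the largest number of subfunctions on a suffix.

The first step is to show that a small diagram can group its variables in only few ways. An \emph{expansion tree} is grown from the root of $\G$ by repeating the following step any number of times: below a current leaf, attach one child if it is a decision vertex, or both children if it is a $\wedge$-vertex. Variable sets are nested along the branches of this tree, and siblings have disjoint variable sets.

For $U\subseteq X$, call a formula \emph{$(U,q)$-local} if it has the form $\bigwedge_w\psi_w$, where the $w$ are some of the leaves of one expansion tree, $|\Vars(w)\cap U|\le q$, and $\psi_w$ is any formula over $\Vars(w)\cap U$.

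\begin{proposition}\label{prop:local}
Let $\ell=\lceil\log n\rceil$, $1\le q\le\ell$ and $m=|U|$. The number of $(U,q)$-local formulas is at most $n^{O(1)}\,2^{O(m)+2^qm}\,\ell^{(1-1/q)m}$.
\end{proposition}

\begin{proof}
Fix an expansion tree and write $U_u=\Vars(u)\cap U$. Initially all elements of $U$ are uncovered. To \emph{record} a node $u$ means to make the uncovered elements of $U_u$ into a new \emph{cell} and declare them covered.

Visit the nodes in post-order. If $U_u$ has more than $\ell$ uncovered elements when $u$ is visited, call $u$ \emph{full}, record its children in the tree, and then record $u$. At the end, record the root. There are at most $m/\ell$ full nodes, so we record at most $3m/\ell+1$ times. The sequence of recorded vertices of $\G$ determines the cells. Over all expansion trees, the number of systems of cells is therefore at most
\[
(S+1)^{3m/\ell+1}=n^{O(1)}2^{O(m)}.
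\]

Let $w$ be a leaf of the tree with $0<|U_w|\le q$. We claim that $U_w$ lies in one cell of size at most $\ell$. Its elements occur only in the sets of $w$ and its ancestors. So they are covered together, when the first of these nodes, say $u$, is recorded. The node $u$ is not full: $w$ is not full, and a full proper ancestor is recorded only after its child on the way to $w$. Since $u$ was visited before it was recorded, its cell has at most $\ell$ elements. This proves the claim.

Now take the non-empty sets $U_w$ used by a local formula. They are pairwise disjoint. Given the cells, describe them as follows. Mark each element of $U$ as unused, as the least element of its set, or as another element of its set. There are $3^m$ markings. At most $(1-1/q)m$ elements are of the third kind. For each of them, name the least element of its set; by the claim there are at most $\ell$ choices. Finally, there are at most $m$ sets, with at most $2^{2^q}$ formulas on each. Leaves with $U_w=\emptyset$ add only the formula $\false$.
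\end{proof}

\paragraph{Counting subfunctions for finite $j$.}
Fix $a$ and a set $Y\subseteq X_{>a}$, which need not be a suffix. Let $\omega$ assign $X\setminus Y$, and let the main path of its first $a$ values end at $v$. By (\ref{eq:path}), $\varphi|_\omega=v|_\omega\wedge\gamma_\omega$, where $\gamma_\omega$ is the conjunction of the conditioned side vertices. Put
\[
D_{a,v}=X_{>a}\setminus\Vars(v),\qquad U=D_{a,v}\cap Y,\qquad m_v=|U|.
\]
Then $\gamma_\omega$ is a formula over $U$. Let $\Gamma_v$ be the number of satisfiable formulas $\gamma_\omega$ that occur with the end vertex $v$. The number of subfunctions on $Y$ is at most
\begin{equation}\label{eq:count}
1+\sum_v\Gamma_v\,2^{|\Vars(v)\setminus Y|},
\end{equation}
where $v$ ranges over the possible end vertices. We have two bounds on $\Gamma_v$:
\begin{equation}\label{eq:two}
\Gamma_v\le n^{O(1)}2^{\Lambda m_v}\qquad\text{and}\qquad\Gamma_v\le2^{\,a+(j-1)m_v},
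\end{equation}
where $\Lambda=\lambda$ for $j=1$ and $\Lambda=\lambda+O(1)$ for $j\ge2$.

For $j=1$, the first bound holds because $\gamma_\omega$ is one of the $3^{m_v}$ consistent terms over $U$. For $j\ge2$, it follows from Proposition~\ref{prop:local}, because $\gamma_\omega$ is $(U,j)$-local.

For the second bound, the first $a$ values of $\omega$ determine the side vertices. Those without a variable in $Y$ must evaluate to $\true$. There are at most $m_v$ others, and each has at most $j-1$ variables outside $Y$.

\paragraph{The same order.}
For $Y=X_{>a}$, the number of subfunctions is at most $2^a$. By (\ref{eq:count}) and (\ref{eq:two}) it is also at most $n^{O(1)}2^{\Lambda(n-a)}$. Since $\min\{a,\Lambda(n-a)\}\le n-n/(1+\Lambda)$, the first bound in (a) follows.

\paragraph{A better order.}
Fix $0<\varepsilon<1$ and let $r=(1-\varepsilon)\rho$. Then
\begin{equation}\label{eq:r}
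r\,(r\Lambda+j-1)\le1-r .
\end{equation}
For $j=1$ this follows from $\lambda\rho^2=1-\rho$. For $j\ge2$, the left side tends to $(1-\varepsilon)^2$ and the right side tends to $1$.

Put each variable into a set $R$ independently with probability $r$. There are only polynomially many sets $Q$ among $X$, the $\Vars(v)$ and the $D_{a,v}$. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy $\big||Q\cap R|-r|Q|\big|\le n^{2/3}$. Fix such an $R$. Order $X\setminus R$ first and $R$ last, keeping the natural order within each part.

A suffix that contains $R$ has at most $2^{n-|R|}\le2^{(1-r)n+n^{2/3}}$ subfunctions. Every other suffix has the form $Y=R\cap X_{>a}$. Take the geometric mean of the bounds in (\ref{eq:two}) with weights $r$ and $1-r$. The logarithm of the term for $v$ in (\ref{eq:count}) is then at most
\begin{align*}
&(1-r)a+(r\Lambda+j-1)\,|D_{a,v}\cap R|+|\Vars(v)\setminus R|+O(\log n)\\
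&\qquad\le(1-r)\big(a+|D_{a,v}|+|\Vars(v)|\big)+O(\lambda n^{2/3})
=(1-r)n+O(\lambda n^{2/3}),
\end{align*}
where the inequality uses (\ref{eq:r}). As $\varepsilon$ is arbitrary, this proves the second bound in (a).

\paragraph{The case $j=\infty$.}
Let $\omega$ assign $x_1,\ldots,x_a$, and put $m=n-a$. Grow an expansion tree by following $\omega$ at decision vertices and expanding all $\wedge$-vertices. This writes $\varphi|_\omega$ as a conjunction of vertices with pairwise disjoint variable sets inside $X_{>a}$.

Let $q=\lfloor\frac12\log\log n\rfloor$. At most $m/q$ of these vertices have more than $q$ variables, and they can be chosen in at most $(S+1)^{m/q}$ ways. The conjunction of the others is $(X_{>a},q)$-local, which leaves $n^{O(1)}2^{O(m\sqrt{\log n})}$ possibilities by Proposition~\ref{prop:local}. So there are at most $n^{O(1)}2^{\Lambda(n-a)}$ subfunctions on $X_{>a}$, now with $\Lambda=O(\log n/\log\log n)$. The same-order calculation above gives the upper bound in (c).

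\subsection{Hard Formulas for Bounded Decomposition}

Fix a finite $j\ge1$. Each hard formula is the conjunction of an \emph{encoder} and a \emph{pointer}. The encoder stores the values of early variables in factors over later variables. The pointer uses early variables to address later ones. We will see that no order can avoid paying for the two together.

Call a satisfiable formula \emph{pure} if each of its factors has exactly $j$ variables. Since $i<j$, a pure formula equals its own heavy part $H_i$.

Let $b=\lfloor\log n/\log\log n\rfloor$. For $0\le t\le b$ define $N_t$ and $c_t$ as follows.
\begin{itemize}
\item If $j=1$, let $N_t=3^t$ and $c_t=2b$.
\item If $j\ge2$, let $N_t$ be the number of partitions of $j\lfloor t/j\rfloor$ elements into sets of size $j$, and let $c_t=\binom bt$.
\end{itemize}
Since $b^b\le n$, we have $c_tN_t\le n^2$.

\begin{proposition}\label{prop:list}
Let $B$ be a set of $b$ variables and let $0\le t\le b$. In time $n^{O(1)}$ one can compute a list $L_t$ of $c_tN_t$ pure formulas over $B$ with the following property. For every $T\subseteq B$ of size $t$, at least $N_t$ distinct pure formulas over $T$ arise by conditioning members of $L_t$ on assignments to $B\setminus T$.
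\end{proposition}

\begin{proof}
Let $j\ge2$. For each $T$ and each partition of its first $j\lfloor t/j\rfloor$ variables into sets $J$ of size $j$, list the formula $\bigwedge_J\bigvee_{x\in J}x$. Its factors are its clauses, so distinct partitions give distinct pure formulas.

Let $j=1$, so that the pure formulas are the consistent terms. We use the usual greedy covering argument. There are at most $4^b$ pairs $(T,\tau)$ with $|T|=t$ and $\tau$ a consistent term over $T$. A term over $B$ \emph{covers} this pair if its literals on $T$ are exactly those of $\tau$. Satisfying its other literals then leaves $\tau$.

A uniformly random one of the $3^b$ consistent terms covers a given pair with probability $3^{-t}$. So we can always find a term that covers at least a $3^{-t}$ fraction of the remaining pairs. After $2b\,3^t$ choices, with repetitions allowed, at most $4^be^{-2b}<1$ pairs remain.
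\end{proof}

A \emph{codeword of type $t$} consists of $t$, written in $\lceil\log(b+1)\rceil$ bits, followed by the index of a member of $L_t$, written in $\lceil\log(c_tN_t)\rceil$ bits. The codewords form a prefix-free set. Those of type $t$ have a common length
\begin{equation}\label{eq:len}
e_t\le\log N_t+\log c_t+O(\log b)=O(\log n).
\end{equation}

Let $\Delta=\lceil n^{3/4}\rceil$, and let $p$ be a prime with $n<p\le2n$.

\begin{definition}[hard formulas]
For $0\le a<n-\Delta$, put
\[
P=\{x_1,\ldots,x_a\},\qquad A=\{x_{a+1},\ldots,x_{a+\Delta}\},\qquad W=X_{>a+\Delta}.
\]
Let $D$ be a cyclic interval of $W$, possibly empty or all of $W$, and let $Z=W\setminus D$. Define $F_{a,D}=E\wedge M$ as follows.
\begin{itemize}
\item The \emph{encoder} $E$ is a formula over $P\cup D$. Split $D$ into blocks $B_1,B_2,\ldots$ of $b$ variables, ignoring fewer than $b$ leftover variables. Parse the values of $P$ from the left into as many consecutive codewords as possible, at most one per block, and ignore the remaining bits. The $h$th codeword selects a formula over $B_h$ from its list. Then $E$ holds iff all selected formulas hold.
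\item The \emph{pointer} $M$ is a formula over $A\cup Z$. Let $z=\big(\sum_{x_t\in A}t\,x_t\big)\bmod p$. If $z$ is the index of a variable in $Z$, then $M$ takes the value of $x_z$. Otherwise $M$ is true.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:small}
There are at most $n^3$ formulas $F_{a,D}$, and an \OB{j} over $<$ for each of them can be constructed in time $n^{O(1)}$.
\end{proposition}

\begin{proof}
The parameters are $a$ and the start and length of $D$, so the count is clear. The pointer has an OBDD with $O(\Delta p)$ vertices, which maintains the sum modulo $p$ and then tests at most one variable of $Z$.

Above this OBDD, read $P$ with one decision vertex for each combination of a position in $P$, a block number and a proper prefix of a codeword. There are polynomially many combinations. When the codeword for $B_h$ is completed, go to a $\wedge$-vertex whose children are the next parsing vertex and OBDDs for the factors of the selected formula. Omit this $\wedge$-vertex if there are no factors. When parsing cannot continue, use the root of the pointer in place of the next parsing vertex.

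Each factor has $j$ variables, all in $B_h$, and the continuation mentions no variable of $B_h$. All decision vertices above these factors and above the pointer are labelled in $P$. So the diagram is an \OB{j} over $<$.
\end{proof}

Let $\Phi_N$ combine all the $F_{a,D}$ as in Observation~\ref{obs:select}. Since $N-n=O(\log N)$, replacing $n$ by $N$ changes only the error terms in Theorem~\ref{thm:main}. To prove (b), it therefore suffices to find, for each order, one $F_{a,D}$ that is hard for that order.

\subsection{Lower Bounds for Bounded Decomposition}

Fix $0<\varepsilon<1$ and put $\mu=(1-\varepsilon)\lambda$. The formulas $F_{a,D}$ do not depend on $\varepsilon$. All error terms below are uniform in the order and in the sets involved.

\begin{proposition}\label{prop:enc}
Let $T\subseteq D$. Put $\eta=0$ if $j=1$, and $\eta=\log\binom{|D|}{|T|}$ if $j\ge2$. Conditioning $E$ on assignments to $P\cup(D\setminus T)$ yields at least
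\[
2^{\,\min\{a,\ \mu|T|\}-\eta-o(n/\lambda)}
\]
distinct pure formulas over $T$.
\end{proposition}

\begin{proof}
We first show that, uniformly for $0\le t\le b$,
\begin{equation}\label{eq:rate}
\log N_t\ge\mu t-o(b/\lambda).
\end{equation}
For $j=1$ we have $\log N_t=\lambda t$. Let $j\ge2$. If $t<b/\lambda^3$, then $\mu t\le b/\lambda^2$ and (\ref{eq:rate}) is trivial. Otherwise $t'=j\lfloor t/j\rfloor$ satisfies $t'\sim t$ and $\log t'\sim\log\log n$, so
\[
\log N_t=\log\frac{t'!}{(j!)^{t'/j}\,(t'/j)!}\ge(1-1/j)\,t'\log t'-t'\log(ej)\ge\mu t .
\]

Let $t_h=|T\cap B_h|$. Let $q$ be the largest integer, at most the number of blocks, with $e_{t_1}+\cdots+e_{t_q}\le a$. Write on $P$ any codewords of types $t_1,\ldots,t_q$. If a further block exists, fill the rest of $P$ with a proper prefix of a codeword of type $t_{q+1}$, which is possible by the choice of $q$. Otherwise fill it arbitrarily. Exactly $q$ formulas are selected, and they are chosen independently on disjoint blocks. By Proposition~\ref{prop:list} we obtain at least $\prod_{h\le q}N_{t_h}$ pure formulas over $T$.

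If $q$ is the number of blocks, then (\ref{eq:rate}) gives
\[
\sum_{h\le q}\log N_{t_h}\ge\mu(|T|-b)-o(n/\lambda)=\mu|T|-o(n/\lambda).
\]
Otherwise $e_{t_1}+\cdots+e_{t_q}\ge a-O(\log n)$, and (\ref{eq:len}) gives
\[
\sum_{h\le q}\log N_{t_h}\ge a-\sum_{h\le q}\log c_{t_h}-O\Big(\frac{n\log b}{b}\Big).
\]
The last term is $o(n/\lambda)$. For $j=1$, the sum of the $\log c_{t_h}$ is also $O(n\log b/b)$. For $j\ge2$ it is at most $\eta$, because $\prod_h\binom b{t_h}\le\binom{|D|}{|T|}$.
\end{proof}

\paragraph{The natural order.}
Take $a=\lfloor\mu n/(1+\mu)\rfloor$ and $T=D=W$. Then $M=\true$, $\eta=0$ and $\mu|T|\ge a-\mu\Delta$. Propositions~\ref{prop:enc} and~\ref{prop:tool}, with $Y=Y'=W$, give
\[
s_i(F_{a,D},<)\ge2^{\,n-n/(1+\mu)-o(n/\lambda)}.
\]
We have $1/(1+\mu)\le\sigma/(1-\varepsilon)$ and $1/\lambda=O(\sigma)$. As $\varepsilon$ is arbitrary, the first bound in (b) follows.

\paragraph{An arbitrary order.}
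Fix any order $\prec$. Let $r\in(0,1)$ solve $\mu r^2=1-r$. Since $\mu<\lambda$ we have $r\ge\rho$, and hence
\begin{equation}\label{eq:rrho}
r^2=\frac{1-r}{\mu}\le\frac{1-\rho}{\mu}=\frac{\rho^2}{1-\varepsilon}.
\end{equation}
We show that some $F_{a,D}$ needs size $2^{(1-r)n-o(\rho n)}$ over $\prec$.

\medskip\noindent\emph{Step 1: choosing the suffix and $a$.}
Let $k=\lceil8\sqrt p\,\rceil$ and $a^*=\lfloor(1-r)n\rfloor$. Note that $a^*<n-\Delta$. For $Y\subseteq X$, let $a(Y)$ be the least integer $a$ with $0\le a<a^*$ such that the window $\{x_{a+1},\ldots,x_{a+\Delta}\}$ contains at least $k$ variables of $Y$. If there is none, let $a(Y)=a^*$. Shrinking $Y$ cannot decrease $a(Y)$.

Let $Y$ be the largest suffix of $\prec$ with $|Y|\le r(n-a(Y))$, and put $a=a(Y)$. The empty suffix satisfies this inequality and $X$ does not. So $Y$ exists, and there is a suffix $Y^+$ with one more variable. By maximality,
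\[
|Y|+1>r(n-a(Y^+))\ge r(n-a).
\]
Thus $|Y|$ is within $1$ of $r(n-a)$.

Let $P,A,W$ be the sets belonging to this $a$. By the definition of $a(Y)$, the set $P$ is covered by $\lceil a/\Delta\rceil$ windows with fewer than $k$ variables of $Y$ each. Since $kn/\Delta=O(\Delta)$,
\begin{equation}\label{eq:dens}
|Y\cap P|=O(\Delta)\qquad\text{and}\qquad|Y\cap W|=r|W|\pm O(\Delta).
\end{equation}

\medskip\noindent\emph{Step 2: choosing $D$.}
Let $d=\min\{|W|,\lfloor ar/(1-r)\rfloor\}$. From $a\le(1-r)n$ we get $ar/(1-r)\le rn\le|W|+\Delta$, so $d=ar/(1-r)-O(\Delta)$.

By (\ref{eq:dens}), the $|W|$ cyclic shifts of an interval of length $d$ contain on average $rd\pm O(\Delta)$ variables of $Y$. The counts for consecutive shifts differ by at most one, so the count for some shift $D$ is within one of the average. Put $T=D\cap Y$ and $Z=W\setminus D$. Using $r^2/(1-r)=1/\mu$, we obtain
\begin{align}
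|T|&=rd\pm O(\Delta)=a/\mu\pm O(\Delta),\label{eq:T}\\
|Z\setminus Y|&=(1-r)(|W|-d)\pm O(\Delta)=(1-r)n-a\pm O(\Delta).\label{eq:Z}
\end{align}

\medskip\noindent\emph{Step 3: the encoder.}
If $j\ge2$, then $|T|=O(n/\lambda)$ by (\ref{eq:T}). So $\eta=O(n\log\lambda/\lambda)$, which is $o(\rho n)$ because $\rho\sim\lambda^{-1/2}$. If $j=1$, then $\eta=0$. In both cases $1/\lambda=O(\rho)$. By (\ref{eq:T}) and Proposition~\ref{prop:enc}, assignments to $P\cup(D\setminus Y)$ turn $E$ into at least $2^{a-o(\rho n)}$ distinct pure formulas over $T$.

\medskip\noindent\emph{Step 4: the pointer.}
Set $A\setminus Y$ and $Z\cap Y$ to false, and assign $Z\setminus Y$ arbitrarily. This turns $M$ into a formula over $A\cap Y$. That formula is satisfiable, because setting all of $A$ to false gives $z=0$. We claim that the formulas so obtained have at least
\[
2^{(1-r)n-a-O(\Delta\log n)}
\]
distinct heavy parts.

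If $a=a^*$, one heavy part suffices. If $a<a^*$, then $|A\cap Y|\ge k$. By Proposition~\ref{prop:EH}, the variables in $A\cap Y$ can produce every address $z$. So distinct assignments to $Z\setminus Y$ give distinct formulas. A satisfiable formula over $A\cap Y$ is determined by its heavy part and its factors with at most $i$ variables. The latter can be chosen in at most $(\Delta+1)^\Delta\,2^{2^i\Delta}=2^{O(\Delta\log n)}$ ways. The claim now follows from (\ref{eq:Z}).

\medskip\noindent\emph{Step 5: combining the counts.}
Let $Y'=T\cup(A\cap Y)$. An assignment from Step~3 and one from Step~4 together assign $X\setminus Y'$. Let $\Omega$ be the set of all these combinations. For $\omega\in\Omega$, (\ref{eq:heavy}) gives
\[
H_i(F_{a,D}|_\omega)=E|_\omega\wedge H_i(M|_\omega).
\]
The two conjuncts are satisfiable formulas over the fixed disjoint sets $T$ and $A\cap Y$, so their conjunction determines both. The counts of Steps~3 and~4 therefore multiply, giving at least $2^{(1-r)n-o(\rho n)}$ distinct heavy parts.

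We have $Y\setminus Y'=(Y\cap P)\cup(Y\cap Z)$, and every $\omega\in\Omega$ sets $Y\cap Z$ to false. By (\ref{eq:dens}), Proposition~\ref{prop:tool} applies with $K=2^{O(\Delta)}$. Hence
\[
s_i(F_{a,D},\prec)\ge2^{(1-r)n-o(\rho n)}.
\]
By (\ref{eq:rrho}), and since $\varepsilon$ is arbitrary, the second bound in (b) follows.

\subsection{The Lower Bound for Unbounded Decomposition}

In this subsection, put $b=\lceil\log n\rceil$, $k=\lceil\log(8b)\rceil$ and $m=\lceil16kn/b\rceil$. For large $n$ we have $k>i$ and $m\le n$.

First, there is a formula $g$ on $b$ variables with the following property. For each set $T$ of $k$ variables, the $2^{b-k}$ subfunctions on $T$ are distinct, and each is satisfiable and has a single factor, which depends on all of $T$.

To see this, choose the truth table of $g$ uniformly at random. Two given subfunctions on $T$ coincide with probability $2^{-2^k}\le2^{-8b}$. A subfunction that fails the other conditions is a conjunction of two formulas, possibly constant, over the parts of a non-trivial bipartition of $T$. There are at most $2^k\,2^{2^{k-1}+2}$ such conjunctions, so this has probability at most $2^{k+2-4b}$. The total failure probability is at most $2^{3b}2^{-8b}+2^{2b}2^{k+2-4b}<1$.

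Second, call a collection of $\lfloor n/b\rfloor$ disjoint $b$-element blocks of $X$ a \emph{packing}. For a set $Y$ of $m$ variables, call a block \emph{poor} if it contains fewer than $k$ variables of $Y$. In a uniformly random packing, a block contains at least $16k$ variables of $Y$ in expectation. By the Chernoff bound it is poor with probability at most $e^{-2k}\le1/b$. By Markov's inequality, with probability at least $1/2$ there are at most $2n/b^2$ poor blocks. There are at most $2^n$ sets $Y$. Hence there exist $n+1$ packings such that, for every $Y$ of size $m$, one of them has at most $2n/b^2$ poor blocks.

For each of these packings take the formula $\bigwedge_Bg(B)$, where $B$ ranges over its blocks. It has an \OB{\infty} of size $O(n^2)$ over $<$, namely one $\wedge$-vertex above a decision tree for each block. Combine these formulas by Observation~\ref{obs:select}.

Given an order, let $Y$ be its suffix of size $m$, and take a packing with at most $2n/b^2$ poor blocks. Form $Y'$ by choosing $k$ variables of $Y$ in each block that is not poor. Fix a model of $g$ on each poor block, and assign the other variables outside $Y'$ freely. By the property of $g$, we obtain at least
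\[
2^{(b-k)(n/b-1-2n/b^2)}=2^{\,n-O(kn/b)}
\]
distinct satisfiable formulas. Each is its own heavy part, since $k>i$. Proposition~\ref{prop:tool} with $K=2^m$ gives the lower bound $2^{n-O(kn/b)}=2^{n-O(n\log\log n/\log n)}$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Related Work}

Three lines of earlier work bear on these results.

First, \citet{LLW13} introduced OBDDs with implied literals, which correspond to level~$1$. \citet{LLY14} defined the whole hierarchy and proved it strict over a common order, and their journal paper \citep{LLY17} adds variants that respect a tree of variables. We use their definitions, the uniqueness of the finest decomposition, and the algorithm \textsc{Decompose}. Our formulas for $j=\infty$ follow their idea of conjoining constraints on disjoint, interleaved blocks.

Second, \citet{CCR17} and \citet{CR25} proved lower bounds for \OB{\infty} under the name $\wedge_d$-OBDD. The latter paper contains the separation from OBDD mentioned in the introduction, and a fooling-set method for these diagrams. \citet{Raz25} studied unordered diagrams whose conjunctions have at most one large child, and showed that they lack fixed-parameter size on CNFs of bounded treewidth. Our main paths are essentially his mainstream paths, and Proposition~\ref{prop:tool} is a counting form of these arguments. Orderedness is necessary for gaps as large as ours: without it, decomposable conjunctions can be removed at quasi-polynomial cost \citep{BLRS13}.

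Last, the use of a weighted sum modulo a prime as an address is due to \citet{SZ00}, who used it to prove a $2^{n-o(n)}$ lower bound for read-once branching programs. Their function cannot itself separate two levels, because by the simulation just mentioned it is hard at all of them. The new ingredients here are the count in Proposition~\ref{prop:local}, the encoder that attains it, the analysis of the random reordering, and the choice of suffix and interval that matches this reordering.

\section{Conclusions}

The succinctness hierarchy of \RB{i} does not depend on forcing a bad order on the lower level. For each fixed pair $i<j$ with $j$ finite, we determined, up to a factor $1+o(1)$, how far the worst-case exponent falls below $n$, both with and without reordering. To this precision the answer depends only on $j$. In the worst case, level $j-1$ is no better than plain ROBDD at representing level-$j$ diagrams of polynomial size. The bounds also show that performing an operation by first converting to a lower level, as in the rapidity argument of \citet{LLY14}, can require $2^{n-o(n)}$ space when $j\ge2$, even with optimal reordering.

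Two questions remain. For $j=\infty$, our formulas are obtained probabilistically and the constant in the second term of the exponent is not determined. Also, our hard diagrams have polynomial size, and we do not know the largest gaps for diagrams of linear size.

\begin{thebibliography}{99}
\bibitem[Beame et~al.(2013)]{BLRS13} P.~Beame, J.~Li, S.~Roy and D.~Suciu. Lower bounds for exact model counting and applications in probabilistic databases. In \emph{Proc.\ UAI}, 2013.
\bibitem[Bryant(1986)]{Bry86} R.~E. Bryant. Graph-based algorithms for Boolean function manipulation. \emph{IEEE Transactions on Computers}, 35(8):677--691, 1986.
\bibitem[Cal\`i et~al.(2017)]{CCR17} A.~Cal\`i, F.~Capelli and I.~Razgon. Non-FPT lower bounds for structural restrictions of decision DNNF. arXiv:1708.07767, 2017.
\bibitem[Cal\`i and Razgon(2025)]{CR25} A.~Cal\`i and I.~Razgon. On complexity of restricted fragments of Decision DNNF. arXiv:2501.03710, 2025.
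\bibitem[Darwiche and Marquis(2002)]{DM02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{Journal of Artificial Intelligence Research}, 17:229--264, 2002.
\bibitem[Erd\H{o}s and Heilbronn(1964)]{EH64} P.~Erd\H{o}s and H.~Heilbronn. On the addition of residue classes mod $p$. \emph{Acta Arithmetica}, 9:149--159, 1964.
\bibitem[Hoeffding(1963)]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[Lai et~al.(2013)]{LLW13} Y.~Lai, D.~Liu and S.~Wang. Reduced ordered binary decision diagram with implied literals: a new knowledge compilation approach. \emph{Knowledge and Information Systems}, 35(3):665--712, 2013.
\bibitem[Lai et~al.(2014)]{LLY14} Y.~Lai, D.~Liu and M.~Yin. Augmenting ordered binary decision diagrams with conjunctive decomposition. arXiv:1410.6671, 2014.
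\bibitem[Lai et~al.(2017)]{LLY17} Y.~Lai, D.~Liu and M.~Yin. New canonical representations by augmenting OBDDs with conjunctive decomposition. \emph{Journal of Artificial Intelligence Research}, 58:453--521, 2017.
\bibitem[Razgon(2025)]{Raz25} I.~Razgon. Decision DNNFs with imbalanced conjunction cannot efficiently represent CNFs of bounded width. arXiv:2505.16012, 2025.
\bibitem[Savick\'y and \v{Z}\'ak(2000)]{SZ00} P.~Savick\'y and S.~\v{Z}\'ak. A read-once lower bound and a $(1,+k)$-hierarchy for branching programs. \emph{Theoretical Computer Science}, 238:347--362, 2000.
\bibitem[Wegener(2000)]{Weg00} I.~Wegener. \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.
\end{thebibliography}

\end{document}
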